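# A SHORT PROOF OF THE SHARP QUERY LAWS FOR ATTENTION AND STATE-SPACE MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recent second-order complexity analysis determines how many samples of a Gevrey-$s$ signal are needed to evaluate representative sequence operators at horizon $T$ and error $2^{-n}$. Two attention operators need $\Theta(Tn^s)$ samples, and two state-space operators need $\Theta(n^s\min\{T,n\})$. We give a shorter proof of the whole theorem, including its precision and bit-cost guarantees. Each operator integrates the input against the exponential of an explicit function. One evaluator therefore serves all four: interpolate, replace the exponential by a Taylor polynomial, and integrate exactly. One explicit rational function and Jensen's inequality give all four lower bounds. The proof needs no differential-equation solver and no closure property of Gevrey classes.

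## 1 INTRODUCTION

The cost of evaluating a sequence model on a continuous signal depends on how far back the evaluator must look and how finely it must sample. Anonymous (n.d.), henceforth the *source paper*, determines this cost for uniform attention, a nonuniform softmax head, a stable filter, and a selective state-space model (SSM). We reprove its central result, the deterministic separation theorem (Theorem 3.1 there and here).

A small example shows how the lower bound works. Suppose an evaluator estimates the mean of a signal on $[0,T]$ from samples at $t_1,\dots,t_q$. The function
$$\prod_{j=1}^q\frac{(u-t_j)^2}{(u-t_j)^2+4}$$
vanishes at every sample and has modulus at most one on the strip $|\operatorname{Im}u|\le1$. The logarithm of each factor has integral $-4\pi$ over the real line, so Jensen's inequality makes the mean at least $e^{-4\pi q/T}$. Error $2^{-n}$ thus requires $q\ge Tn\log 2/(4\pi)$. Narrowing the strip to width of order $n^{1-s}$ and reducing the amplitude turns $Tn$ into $Tn^s$.

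For analytic integrands, this method is classical. Sugihara (1997) applies Jensen's inequality to a squared Blaschke product on a strip; Goda et al. (2024, Section 2) give an account that includes adaptive algorithms. Moczurad et al. (2014) use the same method on other domains and trace the use of Blaschke products to Bojanov and Osipenko. On the algorithmic side, Gevrey regularity is known to permit polynomial-time integration (Labhalla et al., 2001; Kawamura et al., 2012), and piecewise polynomials are an established representation for such computations (Konečný & Neumann, 2021).

The source paper contains the only earlier proof of the theorem that we know. We keep several of its ideas: truncating the SSM history, interpolating at density $n^s$, testing an algorithm on opposite inputs, and damping an analytic function into a Gevrey ball. It also uses a Taylor polynomial for the known weight of the linear filter. The simplification comes from two changes:

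1. **One evaluator for four operators.** We apply the Taylor polynomial to an exponent computed from the interpolants, even when that exponent depends on the input. Only $x$ and $\sin$ are interpolated, so no derivative of a weight or an integrand is estimated. The Picard solver and its error and bit-length analysis disappear. This is the larger saving.

2. **One explicit input for the lower bounds.** A rational version of Sugihara's product, at a scale depending on $n$, replaces the trigonometric projection construction. A single inequality then covers all four operators and every $s\ge1$.

## 2 THE EVALUATION MODEL

We use the definitions of the source paper. Logarithms are natural.

**Quantitative smoothness.** For an integer $T\ge1$, the input class is
$$\mathcal G_s(1,R;T)=\{x\in C^\infty([0,T]):\ \|x^{(j)}\|_\infty\le R^j(j!)^s\text{ for all }j\ge0\}.\tag{1}$$

**Point access and query cost.** A query consists of a dyadic $t\in[0,T]$ and a precision $p$. Its answer is any dyadic number within $2^{-p}$ of $x(t)$. Consider deterministic, possibly adaptive algorithms that return $(\mathsf Fx)(T)$ within $2^{-n}$ for every input in (1) and all valid answers. Their least worst-case query count is $Q_{\mathsf F}(T,n)$.

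**Bit cost.** Precisions are written in unary, and $T$ in binary with length $\operatorname{len}(T)$. Running time includes writing queries and reading answers. Let $\ell_x(j)$ be the maximal length of an answer to a request of length at most $j$. A second-order polynomial $P(\ell_x,k)$ is built from $k$ and constants by addition, multiplication, and application of $\ell_x$ (Kawamura & Cook, 2012).

**The four operators.** With $z(t)=1+\frac12\sin t$, the attention operators are
$$(\mathsf Ux)(T)=\frac1T\int_0^Tx(u)\,du,\qquad (\mathsf A_*x)(T)=\frac{\int_0^Te^{z(T)z(u)}x(u)\,du}{\int_0^Te^{z(T)z(u)}\,du}.$$
The SSMs return $h(T)$, where
$$h'=-(1+\sigma x^2)h+x,\qquad h(0)=0.\tag{2}$$
The choice $\sigma=0$ gives $\mathsf S_0$, and $\sigma=1$ gives $\mathsf S_{\rm sel}$.

## 3 SHARP QUERY LAWS: ONE EVALUATOR AND ONE HARD INPUT

**Theorem 3.1** (Deterministic separation; Anonymous, n.d.)**.** *Fix rational $s\ge1$ and $R\ge1$. For inputs in $\mathcal G_s(1,R;T)$, uniformly over integers $T\ge1$ and all sufficiently large $n$,*
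$$Q_{\mathsf U}(T,n),\ Q_{\mathsf A_*}(T,n)=\Theta_{s,R}(Tn^s),$$
$$Q_{\mathsf S_0}(T,n),\ Q_{\mathsf S_{\rm sel}}(T,n)=\Theta_{s,R}(n^s\min\{T,n\}).$$
*The lower bounds remain valid for exact point answers. The upper bounds are attained with query precision $4n+1$. There is a second-order polynomial $P_{s,R}$ such that, with $k=n+\operatorname{len}(T)$, these evaluators run in time $P_{s,R}(\ell_x,k)$ for the SSMs and $TP_{s,R}(\ell_x,k)$ for attention.*

The source paper states the precision as $O_{s,R}(n)$; otherwise the statement is the same. Appendix A puts the operators in a common form, with a history length $L$ equal to $T$ or $\min\{T,n\}$. Appendix B constructs an evaluator with $O_s(RLn^s)$ queries, and Appendix C proves that $\Omega_s(RLn^s)$ are necessary. Table 1 compares the two proofs.

*Table 1: Ingredients of the two proofs. References in the middle column are to the source paper.*

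| Step | Source paper | This paper |
|---|---|---|
| Interpolation | Blocks of Lagrange nodes and a Lebesgue-constant estimate (Lemma B.1) | Newton's formula on one grid |
| Nonuniform attention | Complex bounds on the weight, a Gevrey product estimate, and Proposition 4.1 | The common evaluator |
| Selective SSM | ODE perturbation, Picard iteration on each cell, error propagation, and denominator growth (Appendices B.2.1, C.2.3) | The common evaluator |
| Lower bounds | Trigonometric features, an orthogonal projection, and a trace identity (Lemma B.2), then estimates for each operator | An explicit product and one common estimate |

## 4 CONCLUSION

The four query laws are instances of the single law $Q=\Theta_s(RLn^s)$. The operator determines the history length $L$, and the input class determines the sampling density $Rn^s$. Input selectivity needs no separate treatment, because it only adds a term to the exponent that is even in the input and is piecewise polynomial whenever the input is.

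## AI USE STATEMENT

An AI system developed the proof and wrote this paper.

## REPRODUCIBILITY STATEMENT

Appendices A–C contain the complete proof and use no lemma of the source paper. Beyond elementary calculus and arithmetic, they use the remainder formula for polynomial interpolation, Cauchy's derivative estimate, and Jensen's inequality.

## REFERENCES

Anonymous. A second-order complexity analysis of attention and state-space models. Manuscript under review for ICLR 2027, n.d.

Takashi Goda, Yoshihito Kazashi, and Ken'ichiro Tanaka. How sharp are error bounds? Lower bounds on quadrature worst-case errors for analytic functions. arXiv:2401.07196, 2024.

Akitoshi Kawamura and Stephen Cook. Complexity theory for operators in analysis. *ACM Transactions on Computation Theory*, 4(2):5, 2012.

Akitoshi Kawamura, Norbert Th. Müller, Carsten Rösnick, and Martin Ziegler. Parameterized uniform complexity in numerics: From smooth to analytic, from NP-hard to polytime. arXiv:1211.4974, 2012.

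Michal Konečný and Eike Neumann. Representations and evaluation strategies for feasibly approximable functions. *Computability*, 10(1):63–89, 2021.

Salah Labhalla, Henri Lombardi, and E. Moutai. Espaces métriques rationnellement présentés et complexité, le cas de l'espace des fonctions réelles uniformément continues sur un intervalle compact. *Theoretical Computer Science*, 250:265–332, 2001. See also arXiv:2502.13768.

Małgorzata Moczurad, Piotr Zgliczyński, and Włodzimierz Zwonek. New lower bound estimates for quadratures of bounded analytic functions. arXiv:1408.6024, 2014.

Masaaki Sugihara. Optimality of the double exponential formula: Functional analysis approach. *Numerische Mathematik*, 75:379–395, 1997.

## A THE COMMON INTEGRAL FORM

Each of the four outputs can be written as
$$F(x)=\frac1Z\int_0^Te^{\varphi(u)}x(u)\,du.\tag{3}$$
With $\sigma\in\{0,1\}$, the exponent $\varphi$, the normalizer $Z$, and our history length $L$ are
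$$\begin{array}{llll}
\text{attention:}&\varphi(u)=\sigma z(T)z(u),&Z=\int_0^Te^{\varphi},&L=T,\\[4pt]
\text{SSM:}&\varphi(u)=-\int_u^T(1+\sigma x^2),&Z=1,&L=\min\{T,n\}.
\end{array}\tag{4}$$
The first row restates the definitions. The second solves (2) by an integrating factor. Replacing $x$ by $-x$ leaves $\varphi$ unchanged, so $F(-x)=-F(x)$. Since $\frac12\le z\le\frac32$ and $|x|\le1$,
$$0\le\varphi\le\tfrac94\quad\text{(attention)},\qquad -2(T-u)\le\varphi(u)\le-(T-u)\quad\text{(SSM)}.\tag{5}$$

## B UPPER BOUNDS AND BIT COSTS

Put $I=[T-L,T]$, $m=2n$, and $\delta=2^{-m}=4^{-n}$. Let $\eta$ be the largest power of two with $\eta\lceil R\rceil m^s\le\frac12$. The grid $I\cap\eta\mathbb Z$ divides $I$ into $L/\eta=O_s(RLn^s)$ cells and contains the midpoint of $I$.

### B.1 Interpolation on one grid

Given data $y$ on the grid, write $\Delta y(t)=y(t+\eta)-y(t)$. On a cell $[t,t+\eta]$ in the left half of $I$, use Newton's interpolant at the nodes $t,t+\eta,\dots,t+(m-1)\eta$:
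$$\tilde y(t+\theta\eta)=\sum_{j=0}^{m-1}\binom\theta j\Delta^jy(t),\qquad0\le\theta\le1.\tag{6}$$
On the right half, use the mirror image of this rule. All nodes lie in $I$, because $m\eta\le\frac12\le L/2$.

**Lemma B.1** (Interpolation from approximate values)**.** *If $g\in\mathcal G_s(1,R;T)$ and $|y-g|\le\delta^2$ on the grid, then $|\tilde y-g|\le2\delta$ on every cell.*

*Proof.* By symmetry, consider the left half. We have $|\binom\theta j|\le1$, since $|\theta-a|\le a+1$ for every integer $a\ge0$. For exact data, the interpolation remainder is $\binom\theta m\eta^mg^{(m)}(\xi)$ for some $\xi\in I$. Its modulus is at most $(\eta Rm^s)^m\le\delta$. The data errors change each $j$th difference by at most $2^j\delta^2$, so they change (6) by at most $2^m\delta^2=\delta$. ∎

### B.2 Upper bounds in Theorem 3.1

**The evaluator.** Let $E(v)=\sum_{j<11n}v^j/j!$.

1. At each grid point, query $x$ and compute $\sin$ to precision $4n+1$. Round both to the nearest multiple of $\delta^2$, for a total error of at most $\delta^2$. Interpolate by (6) to obtain $\tilde x$ and $\tilde z=1+\frac12\widetilde{\sin}$.
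2. Define the piecewise polynomial $\tilde\varphi$ on $I$ by substituting $\tilde x,\tilde z$ for $x,z$ in (4).
3. On each cell, compute the exact means of the polynomials $E(\tilde\varphi)\tilde x$ and $E(\tilde\varphi)$, and round them to multiples of $\delta$. Average over the cells to obtain $\alpha$ and $\beta$, respectively.
4. Return $\alpha/\beta$ for attention, or $L\alpha$ for an SSM, rounded to a multiple of $\delta$.

This makes $L/\eta+1=O_s(RLn^s)$ queries.

**Error.** The implied constants in this paragraph are absolute. Lemma B.1 applies to both $x$ and $\sin$, so $\tilde x$ and $\tilde z$ have error at most $2\delta$. In the SSM case, the integral in (4) has length at most $n$ for $u\in I$. Hence, in every case, $|\tilde\varphi-\varphi|=O(n\delta)$ on $I$. By (5), both exponents then lie in $[-3n,3]$ for large $n$. On that interval the exponential is $e^3$-Lipschitz, and
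$$|E(v)-e^v|\le2^{-11n}\sum_{j\ge11n}\frac{|2v|^j}{j!}\le2^{-11n}e^{6n}\le\delta,$$
because $e^6<2^9$. Thus $|E(\tilde\varphi)-e^\varphi|=O(n\delta)$ on $I$, which gives
$$\alpha=\frac1L\int_Ie^\varphi x+O(n\delta),\qquad\beta=\frac1L\int_Ie^\varphi+O(n\delta).$$
For attention, $I=[0,T]$, the second mean is at least one, and $|F(x)|\le1$. Therefore $\alpha/\beta=F(x)+O(n\delta)$. For an SSM, either $I=[0,T]$ or $L=n$, so by (5) the part of (3) outside $I$ has modulus at most $e^{-n}$. In every case the final error is at most
$$e^{-n}+O(n^24^{-n}),$$
which is below $2^{-n}$ once $n$ exceeds an absolute constant.

**Bit cost.** Constants may now depend on $s$ and $R$. Since $s$ is rational, integer comparisons determine $\eta$. Each query has length $O(k)$, so its answer has length at most $\ell_x(O(k))$. Each sine value takes time polynomial in $k$: compute $O(k)$ bits of $\pi$ by Machin's formula, reduce the argument to a bounded interval, and sum the Taylor series.

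In the local variable $\theta$, each interpolant (6) has degree below $2n$ and rational coefficients of $\operatorname{poly}(n)$ bits. Sums, products, compositions, and antiderivatives of rational polynomials, given as coefficient lists, take polynomial time. Indeed, after clearing denominators, the inequality $\|pq\|_1\le\|p\|_1\|q\|_1$ for coefficient vectors controls all bit lengths. Steps 2 and 3 apply a fixed number of these operations per cell. For an SSM, $\tilde\varphi$ also requires the sum of the integrals of $1+\sigma\tilde x^2$ over the later cells, and there are only $L/\eta=\operatorname{poly}(n)$ cells.

Process the cells from right to left. For attention, retain only $\tilde z(T)$, the samples within $m$ grid steps of the current cell, and the two running sums, which have $O(k)$ bits. Each cell then costs a polynomial in $k$ and $\ell_x(O(k))$. As $1/\eta=\operatorname{poly}(n)$, the total time is at most $L$ times a second-order polynomial. Both time bounds follow, because $L=T$ for attention and $L\le k$ for the SSMs. ∎

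## C THE RATIONAL CONSTRUCTION AND SHARP LOWER BOUNDS

Put $\nu=n/(4s)$, $\lambda=R\nu^{s-1}$, and $b(w)=w^2/(w^2+4)$.

**Lemma C.1** (An input vanishing at prescribed points)**.** *For any set $X$ of $q\ge0$ real points, the nonnegative function*
$$f(u)=e^{-n/4}\prod_{t\in X}b\big(\lambda(u-t)\big)$$
*vanishes on $X$ and belongs to $\mathcal G_s(1,R;T)$. On every bounded interval $J$ of positive length,*
$$\frac1{|J|}\int_Jf\ \ge\ \exp\Big(-\frac n4-\frac{4\pi q}{\lambda|J|}\Big).\tag{7}$$

*Proof.* A complex $w$ with $|\operatorname{Im}w|\le1$ is at least as close to $0$ as to either of $\pm2i$, so $|b(w)|\le1$. Hence $f$ is holomorphic and bounded by $e^{-n/4}$ on $|\operatorname{Im}u|\le1/\lambda$. For real $u$, Cauchy's estimate and $\nu^j\le e^\nu j!$ give
$$|f^{(j)}(u)|\le e^{-n/4}\lambda^jj!\le e^{-n/4}R^j(e^\nu j!)^{s-1}j!\le R^j(j!)^s.$$
Next, $-\log b\ge0$ has antiderivative $w\log(1+4/w^2)+4\arctan(w/2)$, so its integral over $\mathbb R$ is $4\pi$. The mean of $\log f$ on $J$ is therefore at least $-n/4-4\pi q/(\lambda|J|)$. Jensen's inequality yields (7). ∎

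*Proof of the lower bounds in Theorem 3.1.* Let $n\ge31$. Run a correct algorithm on the zero input, answering every query by $0$. Let $X$ be the set of its $q$ query locations, and take $f$ from Lemma C.1. The same answers are exact for $f$ and $-f$, so the algorithm makes the same queries and returns the same number on both. Since $F(-f)=-F(f)$, correctness forces $F(f)\le2^{-n}$.

Let $J=[T-L/8,T]$. By (5), the weight $e^\varphi/Z$ on $J$ is at least $e^{-9/4}/T$ for attention and at least $e^{-L/4}$ for an SSM. Both quantities are at least $e^{-n/4}/L$. As $f\ge0$, we may discard the part of (3) outside $J$ and apply (7):
$$2^{-n}\ \ge\ F(f)\ \ge\ \frac{e^{-n/4}}L\int_Jf\ \ge\ \frac18\exp\Big(-\frac n2-\frac{32\pi q}{\lambda L}\Big).$$
Taking logarithms gives $32\pi q/(\lambda L)\ge(\log2-\frac12)n-\log8\ge n/8$. Consequently
$$q\ \ge\ \frac{\lambda Ln}{256\pi}=\frac{RLn^s}{256\pi(4s)^{s-1}}.$$
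Together with Appendix B, this proves Theorem 3.1. ∎
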